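\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\def\Sec#1{Sec.~\ref{#1}}

\title{\LARGE \bf A Foster--Lyapunov criterion for the decay of relative entropy\\ for Markov Chains and Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a Foster--Lyapunov criterion for the estimate
$D(\mu P^n\|\pi)\le C\rho^nD(\mu\|\pi)$ with $\rho<1$. Here $D$ is the
relative entropy, and $P$ is an ergodic Markov chain on a Polish space
or an ergodic quantum channel on a separable Hilbert space. The
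hypotheses are a drift condition, an exponential moment of the Lyapunov
function, and a minorization whose measure may depend on the starting
point. Reversibility and hyperboundedness are not assumed. The main
step shows that, for ergodic $P$, an additive constant in an entropy
contraction inequality can be removed by passing to a power of $P$. Two
converse results are proved. In particular, let $\pi=e^{-U}$ be a law on
a countable set or a quantum state, with $\tr e^{-\beta U}<\infty$ for
some $\beta<1$. Then the estimate holds if and only if $P$ is ergodic
and $U$ is a Foster--Lyapunov function for some power of $P$.
\end{abstract}

\section{Introduction}

This paper is concerned with geometric convergence to an invariant
measure $\pi$ in relative entropy:
\begin{equation}\label{eq:goal}
D(\mu P^n\|\pi)\le C\rho^n\,D(\mu\|\pi),\quad\forall\,\mu,\ n\ge0,
\end{equation}
with $C<\infty$ and $\rho<1$. The main result derives~\eqref{eq:goal}
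for an ergodic chain from a drift condition, an exponential moment and
an entropic form of minorization. The proof is functional-analytic, and
it applies equally to quantum channels in infinite dimensions.

For an irreducible aperiodic chain, the drift condition (v4)
of~\cite{MT} characterizes geometric convergence in total variation.
Taghvaei and Mehta~\cite{TM}, following the continuous-time
work~\cite{BCG}, turned drift and minorization into a Poincar\'e
inequality for reversible chains. Their non-reversible result requires
the same conditions of the adjoint $P^\dagger$, which is rarely
available when $\pi$ is unknown. Some further hypothesis is unavoidable,
because (v4) alone does not give an $L^2$ spectral
gap~\cite[Thm.~1.4]{KM}. The estimate~\eqref{eq:goal} is stronger than
such a gap, and the hypotheses used here can be verified from the
forward kernel.

Existing routes to~\eqref{eq:goal} on unbounded spaces mostly use more
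structure. For diffusions, Lyapunov conditions yield logarithmic Sobolev
inequalities~\cite{CGWW}, and Harnack inequalities have been used to
treat non-reversible models~\cite{RW,MW}. In discrete time,
hypercontractivity implies entropy contraction~\cite{AG,Salez}. However,
many chains have no hyperbounded power, that is, no power which maps
$L^p$ into $L^q$ with $q>p$. Metropolis chains with rejections on
$\mathbb R^d$ and the infinite-server queue are of this kind.

For quantum channels, entropy contraction has been established in finite
dimensions with dimension-dependent constants~\cite{GR,GG}. The other
results that we know of concern special dynamics such as the Bose
Ornstein--Uhlenbeck semigroup~\cite{CM}, or assume a uniform form of
ergodicity~\cite{GJLL,HT}, or assume hypercontractivity or
hyperboundedness~\cite{GW1,GW2}. The last two papers are the closest to
this one. Theorem~\ref{thm:gibbs} below replaces these hypotheses by a
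bound on the mean energy. Consider an ergodic channel with a Gibbs
invariant state whose partition function is finite at some higher
temperature. Its free energy relaxes geometrically, in the sense
of~\eqref{eq:goal}, exactly when its energy satisfies a multi-step drift
condition.

A drift condition leads quickly to~\eqref{eq:goal} with a constant added
on the right. The difficulty lies in removing this constant. For the
logarithmic Sobolev inequality this is done by Rothaus'
lemma~\cite{Rothaus}, together with the spectral gap of hyperbounded
operators~\cite{Miclo}. Neither is available here, and
Theorem~\ref{thm:defect} takes their place. Its proof adapts the
classical method of slicing a function by its levels~\cite{BCLS}. The
levels come from Frenkel's integral formula~\cite{Frenkel}, which is
also used in~\cite{HT,GW2}, and the slices are made with the parallel
sum of operators~\cite{AT}. To the best of our knowledge,
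Theorems~\ref{thm:main} and~\ref{thm:defect} are new even for Markov
chains.

The paper is organized as follows. \Sec{sec:prelim} describes the two
settings. \Sec{sec:main} states and proves the criterion.
\Sec{sec:extension} extends it to necessary and sufficient conditions.
Examples are worked out in \Sec{sec:example}, and \Sec{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and definitions}

Two settings are treated with a common notation.

\smallskip
\noindent\emph{(C) Markov chains.} $P$ is a Markov operator with kernel
$p(x,\ud y)$ on a Polish space $\calX$, and $\pi$ is an invariant
probability measure. A \emph{state} is a probability measure
$\mu\ll\pi$, and an \emph{observable} is a real measurable function. For
a finite signed measure $\xi\ll\pi$, the total mass is denoted by
$\tr\xi$ and the positive part by $\xi_+$. Pointwise conditions need
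only hold $\pi$-a.e.

\smallskip
\noindent\emph{(Q) Quantum channels.} $P$ is a completely positive
trace-preserving map on the trace-class operators of a separable Hilbert
space. Its action is written as $\xi\mapsto\xi P$. A \emph{state} is a
positive operator of trace one, and an \emph{observable} is a
self-adjoint operator. The state $\pi$ is invariant and faithful
(injective). The positive part $\xi_+$ of a self-adjoint $\xi$ is
defined by functional calculus.

\smallskip
In both settings $\|\xi\|_1=\tr\xi_++\tr(-\xi)_+$, and
\begin{equation}\label{eq:pos}
\xi\le B,\ B\ge0\quad\Longrightarrow\quad\tr\xi_+\le\tr B .
\end{equation}
The mean of a bounded or non-negative observable $f$ in the state $\mu$
is $\mu(f)$, and $Pf$ is defined by $\mu(Pf)=(\mu P)(f)$. In~(Q), an
inequality between unbounded observables means the inequality between
their means in every state.

The relative entropy is $D(\mu\|\nu)=\int\log\frac{\ud\mu}{\ud\nu}\ud\mu$
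in~(C) and $D(\mu\|\nu)=\tr\mu(\log\mu-\log\nu)$ in~(Q). We abbreviate
\[
D(\mu):=D(\mu\|\pi),
\]
and call $P$ \emph{geometrically ergodic in entropy} if~\eqref{eq:goal}
holds.

\medskip
\begin{assumption}\label{as:erg}
$P$ is \emph{ergodic}. In~(C) this means that
$\|p^n(x,\cdot)-\pi\|_1\to0$ for $\pi$-a.e.\ $x$. In~(Q) it means that
$\|\mu P^n-\pi\|_1\to0$ for every state $\mu$.
\end{assumption}
\medskip

No rate is assumed. In~(C) the assumption holds for every irreducible
aperiodic chain with an invariant probability measure~\cite[Ch.~13]{MT}.

\subsection{Properties of the relative entropy}

The following facts are standard in both settings~\cite{OP}.
\begin{enumerate}
\item[(P1)] $D(\cdot\|\cdot)$ is jointly convex. It does not increase
when a kernel, a channel or a measurement is applied to both arguments.
\item[(P2)] $\|\mu-\pi\|_1^2\le2D(\mu)$.
\item[(P3)] If $\nu$ is a state with $\nu\le M\pi$, then
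$D(\mu)\le D(\mu\|\nu)+\log M$. In particular $D(\nu)\le\log M$.
\item[(P4)] $\mu(V)\le D(\mu)+\log\pi(e^V)$ for every observable
$V\ge0$. In~(Q) this follows from~(C) by measuring $V$.
\item[(P5)] For a bounded observable $f$, let $F(z)=\pi(e^{zf})$ in~(C)
and $F(z)=\tr\exp(\log\pi+zf)$ in~(Q). For real $z$,
\[
\log F(z)=\sup_\mu\,\{z\mu(f)-D(\mu)\}.
\]
The function $F$ is entire, $F'(0)=\pi(f)$, and
$|F(z)|\le F(\operatorname{Re}z)$. In~(Q) these properties follow from
the Dyson series and the Trotter formula, each combined with H\"older's
inequality for Schatten norms.
\end{enumerate}

For a state $\mu$ and $s>0$, define
\[
\Delta^\pm_s:=\big(\pm(\mu-\pi)-s\pi\big)_+,\qquad
E_\pm(s):=\tr\Delta_s^\pm .
\]
By~\eqref{eq:pos}, the functions $E_\pm$ are non-increasing and bounded
by $\frac12\|\mu-\pi\|_1$. Also $E_-(s)=0$ for $s\ge1$. The relative
entropy has the representation
\begin{equation}\label{eq:frenkel}
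D(\mu)=\int_0^\infty\frac{E_+(s)}{1+s}\ud s+\int_0^1\frac{E_-(s)}{1-s}\ud s .
\end{equation}
In~(C) this is Taylor's formula for $x\log x$. For matrices it is
Frenkel's formula~\cite[Thm.~6]{Frenkel}, in the form
of~\cite[Cor.~2.3]{HT} after a change of variables. It extends to~(Q) by
approximation, cf.~\cite{Jencova}: take finite-rank projections
$\Pi\uparrow I$, replace $\mu$ by $\Pi\mu\Pi\oplus\mu(I-\Pi)$, and do the
same with $\pi$. Both $D$ and $E_\pm$ then increase to their original
values.

Since $E_+$ is non-increasing,~\eqref{eq:frenkel} gives
\begin{equation}\label{eq:markov}
\tr(\mu-\gamma\pi)_+\le\frac{D(\mu)}{\log\gamma},\quad\forall\,\gamma>1 .
\end{equation}
A symmetric version of~\eqref{eq:frenkel} is convenient. Write
$\hat s:=\min(s,1)$, and set
\[
H(s):=\hat s\,\big(E_+(s)+E_-(s)\big),\qquad
J:=\int_0^\infty H(s)\frac{\ud s}{s}.
\]

\begin{lemma}\label{lem:J}
$\frac12J\le D(\mu)\le2J$, and $H(s)\le J$ for all $s>0$.
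\end{lemma}

\begin{IEEEproof}
For the terms in $E_+$, use $\frac1{1+s}\le\frac{\hat s}s\le\frac2{1+s}$.
For the terms in $E_-$, note that
$\frac{E_-(s)}{1-s}=\tr(\pi-\frac{\mu}{1-s})_+$ is non-increasing on
$(0,1)$, as is $1-s$. By Chebyshev's integral inequality,
\[
\frac12\int_0^1\frac{E_-(s)}{1-s}\ud s\le\int_0^1E_-(s)\ud s
\le\int_0^1\frac{E_-(s)}{1-s}\ud s .
\]
Finally, $H(s)\le\int_0^{\hat s}(E_++E_-)\le J$ by monotonicity.
\end{IEEEproof}

\medskip
For $R<\infty$, let $\tau(R)$ be the smallest $n$ such that
\[
\|\mu P^n-\pi\|_1\le10^{-4}\quad\text{whenever } D(\mu)\le R .
\]
The same inequality then holds for all larger $n$.

\medskip
\begin{lemma}\label{lem:tau}
Under Assumption~\ref{as:erg}, $\tau(R)<\infty$ for every $R$.
\end{lemma}

\begin{IEEEproof}
In~(C), let $d_n(x)=\|p^n(x,\cdot)-\pi\|_1$. By (P4), for $z>0$,
\[
\|\mu P^n-\pi\|_1\le\mu(d_n)\le z^{-1}\big(R+\log\pi(e^{zd_n})\big).
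\]
Take $z$ large and then let $n\to\infty$.

In~(Q), let $\Pi$ be a finite-rank projection. By~\eqref{eq:markov},
$\mu(I-\Pi)\le\gamma\,\pi(I-\Pi)+R/\log\gamma$. This is uniformly small
if $\gamma$ and then $\Pi$ are taken large. Moreover,
\begin{equation}\label{eq:gentle}
\|\mu-\Pi\mu\Pi\|_1\le2\sqrt{\mu(I-\Pi)}
\end{equation}
by the Cauchy--Schwarz inequality. Hence $\{\mu:D(\mu)\le R\}$ is totally
bounded in trace norm. The contractions $P^n$ converge pointwise on this
set, so they converge uniformly on it.
\end{IEEEproof}

\section{Main Result}\label{sec:main}

The criterion consists of three conditions on one observable.

\medskip
\begin{assumption}\label{as:lyap}
There are an observable $V\ge1$, constants $\lambda,\alpha\in(0,1]$ and
$b,\kappa,c\in(0,\infty)$, and Markov kernels (respectively, channels)
$Q,Q'$ such that
\begin{gather}
PV\le(1-\lambda)V+b,\label{eq:drift}\\
\pi(e^{V/\kappa})\le e,\label{eq:moment}\\
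P=\alpha Q+(1-\alpha)Q',\quad D(\mu Q)\le c\,\mu(V)\ \ \forall\mu.\label{eq:minor}
\end{gather}
\end{assumption}
\medskip

The drift condition~\eqref{eq:drift} is implied by (v4).
Condition~\eqref{eq:moment} holds for some $\kappa$ exactly when $V$ is
\emph{exponentially integrable}, meaning that $\pi(e^{\delta V})<\infty$
for some $\delta>0$. We refer to~\eqref{eq:minor} as the \emph{entropic
minorization} condition. In~(C), by convexity, it holds whenever there
is a probability kernel $\nu_x$ with
\begin{equation}\label{eq:minorC}
p(x,\cdot)\ge\alpha\,\nu_x,\qquad D(\nu_x\|\pi)\le c\,V(x),\quad\forall x .
\end{equation}
The usual minorization asks for one measure $\nu$ on a small set.
Condition~\eqref{eq:minorC} is imposed everywhere, but the measure may
move with $x$ at an entropy cost of order $V(x)$.

\medskip
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:erg}--\ref{as:lyap}, in either setting,
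\begin{equation}\label{eq:main}
D(\mu P^n)\le2^{-\lfloor n/N\rfloor}D(\mu),\quad\forall\,\mu,\ n\ge0 .
\end{equation}
Here $N=\max\{n_1+n_2,\ \tau(2L/\eps)\}$, where $\eps=10^{-8}$,
$L=1+\frac{(c+1)b}{\lambda\eps}$, and
\[
n_1=\Big\lceil\frac1\lambda\log\frac{2\kappa(c+1)}{\eps}\Big\rceil,\qquad
n_2=\Big\lceil\frac1\alpha\log\frac2\eps\Big\rceil .
\]
\end{theorem}
\medskip

In~(C), insert $\ud\mu=(1+\delta f)\ud\pi$ in~\eqref{eq:main}, with $f$
bounded and $\pi(f)=0$, and let $\delta\to0$. This bounds the norm of
$(P^\dagger)^n$, and hence of $P^n$, on the space $L^2_0(\pi)$ of
mean-zero functions.

\medskip
\begin{corollary}\label{cor:gap}
A Markov chain satisfying Assumptions~\ref{as:erg}--\ref{as:lyap},
reversible or not, has
$\|P^n\|^2_{L^2_0(\pi)}\le2^{-\lfloor n/N\rfloor}$.
\end{corollary}

\medskip
\begin{remark}\label{rem:kernel}
In~(C), Assumption~\ref{as:lyap} can be checked without knowing $\pi$.
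Suppose that $V\ge1$ is finite, $p(x,\cdot)\ge\alpha\nu_x$, and
\begin{align*}
Pe^V&\le e^{(1-\lambda)V+b},\\
D(\nu_x\|p(y,\cdot))&\le c_0\,(V(x)+V(y)),\quad\forall x,y .
\end{align*}
The first inequality gives~\eqref{eq:drift} by Jensen's inequality. It
also gives $Pe^V\le\frac12e^V+b'$ for some $b'$, so $\pi(e^V)\le2b'$.
Averaging the second inequality over $y\sim\pi$ and using convexity
gives~\eqref{eq:minorC}.
\end{remark}

\medskip
\begin{remark}
Suppose $\|\mu P^n-\pi\|_1\le M(1-r)^n\mu(V)$ with $M\ge1$. Harris'
theorem provides explicit $M$ and $r$ when the usual minorization holds
on a large enough sublevel set of $V$~\cite{HM}. By (P4),
$\tau(R)\le\lceil r^{-1}\log(10^4M\kappa(1+R))\rceil$. Thus $N$ is at
most $\max(\lambda^{-1},\alpha^{-1},r^{-1})$ times a logarithm of the
constants.
\end{remark}
\medskip

Theorem~\ref{thm:main} rests on the next result, which needs neither of
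the two assumptions.

\medskip
\begin{theorem}\label{thm:defect}
In either setting, let $\eps\in(0,1]$ and $L\ge1$. Suppose that, for all
states $\mu$,
\begin{align}
D(\mu P)&\le\eps\,\big(D(\mu)+L\big),\label{eq:hyp-a}\\
\|\mu P-\pi\|_1^2&\le2\eps\,\big(1+D(\mu)/L\big).\label{eq:hyp-b}
\end{align}
Then, for all states $\mu$,
\[
D(\mu P)\le4000\sqrt\eps\;D(\mu).
\]
\end{theorem}
\medskip

The conclusion does not depend on $L$. For $L=1$,
inequality~\eqref{eq:hyp-b} follows from~\eqref{eq:hyp-a} and (P2).
Therefore every $P$ satisfies
\[
\sup_\mu\frac{D(\mu P)}{D(\mu)}\le
4000\Big(\sup_\mu\frac{D(\mu P)}{1+D(\mu)}\Big)^{1/2},
\]
with both suprema taken over $0<D(\mu)<\infty$. If $P$ is ergodic, an
additive constant of any size can be removed.

\medskip
\begin{corollary}\label{cor:defect}
Under Assumption~\ref{as:erg}, $P$ is geometrically ergodic in entropy
if and only if there are $m\ge1$, $\theta\in[0,1)$ and $B\in[0,\infty)$
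such that $D(\mu P^m)\le\theta D(\mu)+B$ for all $\mu$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:defect}}

\begin{remark}
In~(C), one would cut the density of $|\mu-\pi|$ at two heights $t<s$.
The middle slice has small mass and bounded height, so the hypotheses
force $P$ to push most of it below $t$. The top slice is negligible on
average if $s$ is much larger than $t$. Non-commuting operators cannot
be cut in this way, because they do not form a lattice. The second claim
below is a substitute.
\end{remark}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:defect}]
Fix $\mu$ with $0<D(\mu)<\infty$, and let $\xi=\mu-\pi$. Let $H,J$ be the
quantities of Lemma~\ref{lem:J} for $\mu$, and let $\tilde H,\tilde J$ be
those for $\mu P$. The proof uses two claims. The first is
\begin{equation}\label{eq:claim1}
\|\mu P-\pi\|_1^2\le17\,\eps\,D(\mu).
\end{equation}
The second is that, for any $0<t\le s$, there are $\Gamma,\Omega\ge0$
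with
\begin{equation}\label{eq:claim2}
\begin{gathered}
\pm\xi\le8t\,\pi+\Gamma+\Omega,\qquad\Omega\le\frac{14s^2}{t}\,\pi,\\
\hat t\,\tr\Gamma\le8H(s),\qquad\hat t\,\tr\Omega\le2H(t)+10H(s).
\end{gathered}
\end{equation}
We first deduce the theorem from them.

Define $t_0>0$ by $t_0\hat t_0=12J$. For $y\ge1$, apply~\eqref{eq:claim2}
with
\[
t=t_0e^{y},\qquad s=t_0e^{y/\sqrt\eps},
\]
and put $q=\tr\Omega$. Since $H\le J$, we have $q\le12J/\hat t\le t_0$.
We show that
\begin{equation}\label{eq:flatten}
\tr(\Omega P-t\pi)_+\le q\,\min(1,8\sqrt\eps).
\end{equation}
Assume $q>0$, as otherwise there is nothing to prove. Then
$\omega=\Omega/q$ is a state, and $\gamma=t/q$ satisfies
$\log\gamma\ge y\ge1$. The left side of~\eqref{eq:flatten} equals
$q\zeta$, where $\zeta=\tr(\omega P-\gamma\pi)_+\le1$. If
$D(\omega)\le L$, then~\eqref{eq:hyp-b} gives
\[
\zeta\le\tfrac12\|\omega P-\pi\|_1\le\sqrt\eps .
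\]
If $D(\omega)>L$, then~\eqref{eq:hyp-a} gives
$D(\omega P)\le2\eps D(\omega)$. Since $\omega\le14(s/t)^2\gamma\,\pi$,
it follows from~\eqref{eq:markov} and (P3) that
\begin{align*}
\zeta&\le2\eps\,\frac{\log14+2(\eps^{-1/2}-1)y+\log\gamma}{\log\gamma}\\
&\le2\eps\,(2\eps^{-1/2}+2)\le8\sqrt\eps .
\end{align*}
This proves~\eqref{eq:flatten}.

Now apply $P$ to the first inequality in~\eqref{eq:claim2}. Since $P$
preserves order and $\pi P=\pi$,
\[
\pm(\mu P-\pi)-9t\,\pi\le\Gamma P+(\Omega P-t\pi)_+ .
\]
Use~\eqref{eq:pos} for both signs, together with $\min(9t,1)\le9\hat t$,
to obtain
\begin{align*}
\tilde H(9t)&\le18\,\hat t\,\big(\tr\Gamma+\tr(\Omega P-t\pi)_+\big)\\
&\le324\,H(s)+288\sqrt\eps\,H(t).
\end{align*}
Integrate over $y\in[1,\infty)$. Because
$\ud y=\ud t/t=\sqrt\eps\ud s/s$,
\begin{equation}\label{eq:high}
\int_{9et_0}^\infty\tilde H(u)\frac{\ud u}{u}\le612\sqrt\eps\,J
\le1224\sqrt\eps\,D(\mu).
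\end{equation}

For the remaining range, note that
$\int_0^{9et_0}\hat u\ud u/u\le9e\sqrt{12J}$. Indeed, if $t_0\le1$, then
$t_0=\sqrt{12J}$ and the integral is at most $9et_0$. If $t_0>1$, then
$t_0=12J$ and the integral is $1+\log(9et_0)\le9e\sqrt{t_0}$. Since
$\tilde H(u)\le\hat u\,\|\mu P-\pi\|_1$, the claim~\eqref{eq:claim1} gives
\begin{align}
\int_0^{9et_0}\tilde H(u)\frac{\ud u}{u}
&\le9e\sqrt{24D(\mu)}\sqrt{17\eps D(\mu)}\nonumber\\
&\le495\sqrt\eps\,D(\mu).\label{eq:low}
\end{align}
Adding~\eqref{eq:high} and~\eqref{eq:low} yields
$D(\mu P)\le2\tilde J\le4000\sqrt\eps\,D(\mu)$. The claims are proved
next.

\medskip
\noindent\emph{1) Proof of~\eqref{eq:claim1}.} This follows the familiar
passage from a Gaussian tail bound to a transportation
inequality~\cite{BG,DGW}. Let $g$ be an observable with $\|g\|\le1$, and
let $f=Pg-\pi(g)$. Then $\nu(f)=(\nu P-\pi)(g)$ for every state $\nu$,
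and $\pi(f)=0$. By~\eqref{eq:hyp-b} and $L\ge1$, for real $z$,
\[
z\,\nu(f)\le|z|\sqrt{2\eps(1+D(\nu))}\le\tfrac12\eps z^2+1+D(\nu).
\]
The function $F$ in (P5) therefore satisfies
$|F(z)|\le\exp(1+\frac12\eps|z|^2)$ for all complex $z$. On the disc
$|z|^2\le2/\eps$, the function $F-1$ is bounded by $e^2+1$ and vanishes
to second order at the origin. By the maximum principle,
\[
|F(z)-1|\le\tfrac12(e^2+1)\eps|z|^2\le\tfrac{17}4\eps|z|^2
\]
on this disc. For real $z$ outside the disc, $\log F(z)\le\eps z^2$.
Hence, by (P5) again,
\[
z\,\mu(f)\le D(\mu)+\tfrac{17}4\eps z^2,\quad\forall z\in\mathbb R .
\]
Optimizing over $z$ gives $\mu(f)^2\le17\eps D(\mu)$. Taking the supremum
over $g$ proves~\eqref{eq:claim1}.

\medskip
\noindent\emph{2) Proof of~\eqref{eq:claim2}.} Let
$\Delta_s=\Delta_s^++\Delta_s^-$, and define $\Delta_t$ in the same way.
Let $k=\hat s/\hat t$, so that $1\le k\le s/t$. We have
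$-\xi\le\hat s\pi+\Delta^-_s$. For $s\le1$ this is the definition of
$\Delta_s^-$, and for $s>1$ it holds because $\mu\ge0$. Therefore
\[
W:=\xi+2\hat s\,\pi+2\Delta_s^-\quad\text{satisfies}\quad\pm\xi\le W .
\]
Bounding $\xi$ by $t\pi+\Delta_t^+$, and then by $s\pi+\Delta_s^+$, gives
\begin{equation}\label{eq:W}
k^{-1}W\le3t\,\pi+\Delta_t+2\Delta_s,\qquad W\le3s\,\pi+2\Delta_s .
\end{equation}

In~(Q), write $A[v]=\langle v,Av\rangle$ for a vector $v$. In~(C), the
computation is made pointwise on densities with respect to $\pi$, with
$v$ a real number and $A[v]=Av^2$. By polarization, $\pm\xi\le W$ implies
\[
2\,|\operatorname{Re}\langle u,\xi w\rangle|\le k^{-1}W[u]+k\,W[w].
\]
Consequently, for every decomposition $v=u+w$,
\begin{align*}
|\xi[v]|&\le|\xi[u]|+k^{-1}W[u]+2k\,W[w]\\
&\le(4t\pi+2\Delta_t+2\Delta_s)[u]+(6ks\pi+4k\Delta_s)[w].
\end{align*}
The second line uses~\eqref{eq:W} and $\pm\xi\le t\pi+\Delta_t$. Next
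substitute
\[
\pi[u]\le2\pi[v]+2\pi[w],\qquad
\Delta_s[w]\le2\Delta_s[v]+2\Delta_s[u],
\]
and use $8t+6ks\le14s^2/t$. The result is
\begin{equation}\label{eq:uw}
|\xi[v]|\le(8t\pi+\Gamma)[v]+A[u]+B[w],
\end{equation}
where
\[
\Gamma=8k\Delta_s,\quad A=2\Delta_t+10k\Delta_s,\quad B=\frac{14s^2}{t}\pi .
\]
For bounded operators $A,B\ge0$, there is a bounded operator
$\Omega\ge0$, their parallel sum, such that
\[
\Omega[v]=\inf_{u+w=v}\big(A[u]+B[w]\big),\quad\forall v ;
\]
see~\cite{AT}. In~(C) it is $AB/(A+B)$. Taking the infimum
in~\eqref{eq:uw} gives $\pm\xi\le8t\pi+\Gamma+\Omega$. The choices $u=0$
and $w=0$ give $\Omega\le B$ and $\Omega\le A$. The bounds on the traces
follow from $\hat t\,k\tr\Delta_s=H(s)$ and $\hat t\tr\Delta_t=H(t)$.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:defect}}

Let $\eps=10^{-8}$. Suppose that, for some $L\ge1$ and $n_0$,
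\begin{equation}\label{eq:defective}
D(\mu P^{n_0})\le\eps\,(D(\mu)+L),\quad\forall\mu .
\end{equation}
Let $N=\max\{n_0,\tau(2L/\eps)\}$, which is finite by
Lemma~\ref{lem:tau}. By (P1), $P^N$ satisfies~\eqref{eq:hyp-a}. It also
satisfies~\eqref{eq:hyp-b}: if $D(\mu)\le2L/\eps$ the left side is at
most $\eps$, and otherwise the right side exceeds $4$.
Theorem~\ref{thm:defect} gives $D(\mu P^N)\le0.4\,D(\mu)$,
and~\eqref{eq:main} follows by iteration and (P1). Both results thus
reduce to~\eqref{eq:defective}.

\medskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:defect}]
Iterating the hypothesis gives
$D(\mu P^{jm})\le\theta^jD(\mu)+B/(1-\theta)$. For large $j$ this
implies~\eqref{eq:defective}. The converse is immediate.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $(1-\alpha)\pi Q'\le\pi P=\pi$, properties (P3) and (P1) give, for
$\alpha<1$,
\[
D(\mu Q')\le D(\mu Q'\|\pi Q')+\log\tfrac1{1-\alpha}
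\le D(\mu)+\log\tfrac1{1-\alpha}.
\]
Now use convexity,~\eqref{eq:minor}, $V\ge1$ and
$(1-\alpha)\log\frac1{1-\alpha}\le\alpha$ to get
\begin{equation}\label{eq:onestep}
D(\mu P)\le(1-\alpha)D(\mu)+\alpha(c+1)\,\mu(V).
\end{equation}
This also holds for $\alpha=1$. By (P4) and~\eqref{eq:moment},
$\mu(V)\le\kappa(1+D(\mu))$. The drift condition then gives, for all
$j\ge n_1$,
\[
(c+1)\,\mu P^j(V)\le\frac\eps2\,(1+D(\mu))+\frac{(c+1)b}{\lambda}.
\]
Iterate~\eqref{eq:onestep} from time $n_1$ to time $n_1+n_2$. Since
$D(\mu P^{n_1})\le D(\mu)$ and $(1-\alpha)^{n_2}\le\eps/2$,
\[
D(\mu P^{n_1+n_2})\le\frac\eps2D(\mu)+\frac\eps2(1+D(\mu))+\frac{(c+1)b}{\lambda}.
\]
This implies~\eqref{eq:defective} with $n_0=n_1+n_2$ and the stated $L$.
\end{IEEEproof}

\subsection{A counter-example}

A single chain shows that none of the three conditions in
Assumption~\ref{as:lyap} can be dropped. It also shows that (v4) and
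reversibility do not imply~\eqref{eq:goal}.

\medskip
\begin{example}
On $\{0,1,\dots\}$, move from $x$ to $x+1$ with probability $\frac13$ and
to $\max(x-1,0)$ with probability $\frac23$. The chain is ergodic and
reversible, with $\pi(x)=2^{-x-1}$. For $x\ge n$, the law $\delta_xP^n$
is supported on $\{y\ge x-n\}$. Therefore
\[
D(\delta_xP^n)\ge(x-n)\log2,\qquad D(\delta_x)=(x+1)\log2 ,
\]
and~\eqref{eq:goal} fails as $x\to\infty$. On the other hand,
$D(\delta_xP)\le(x+2)\log2$, so that:
\begin{enumerate}
\item $V(x)=2^{x/2}$ satisfies (v4) and~\eqref{eq:minor};
\item $V(x)=1+x$ satisfies~\eqref{eq:moment} and~\eqref{eq:minor};
\item $V\equiv1$ satisfies~\eqref{eq:drift} and~\eqref{eq:moment}.
\end{enumerate}
\end{example}

\section{Extensions}\label{sec:extension}

Drift conditions are also necessary for~\eqref{eq:goal}. This section
gives two equivalences. The first identifies the Lyapunov function, and
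the second holds on a general state space.

\subsection{The potential as a Lyapunov function}

Consider either~(Q), or~(C) with $\calX$ countable and $\pi(x)>0$ for all
$x$. Define the potential $U=-\log\pi\ge0$. In the countable case,
$\tr e^{-\beta U}$ stands for $\sum_xe^{-\beta U(x)}$.

\medskip
\begin{theorem}\label{thm:gibbs}
In these two cases, suppose $Z=\tr e^{-\beta U}<\infty$ for some
$\beta\in(0,1)$. Then $P$ is geometrically ergodic in entropy if and
only if it is ergodic and
\begin{equation}\label{eq:cooling}
P^mU\le(1-\lambda)U+b
\end{equation}
for some $m\ge1$, $\lambda\in(0,1]$ and $b<\infty$.
\end{theorem}

\medskip
\begin{IEEEproof}
The Shannon and von Neumann entropies are non-negative, and
$\pi(e^{(1-\beta)U})=Z$. Together with (P4), this gives
\begin{equation}\label{eq:sandwich}
(1-\beta)\,\mu(U)-\log Z\le D(\mu)\le\mu(U).
\end{equation}

Suppose $P$ is ergodic and~\eqref{eq:cooling} holds. Then $V=1+U$ is
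exponentially integrable and satisfies~\eqref{eq:drift} for $P^m$.
Moreover,
\[
D(\mu P^m)\le\mu P^m(U)\le(1+b)\,\mu(V),
\]
which is~\eqref{eq:minor} with $\alpha=1$. Apply Theorem~\ref{thm:main}
to $P^m$, and use (P1) for the intermediate times.

Conversely,~\eqref{eq:goal} and~\eqref{eq:sandwich} give
\[
(1-\beta)\,\mu P^m(U)\le C\rho^m\mu(U)+\log Z ,
\]
which is~\eqref{eq:cooling} for large $m$. By (P2), $\mu P^n\to\pi$
whenever $\mu(U)<\infty$. Such states are dense, so $P$ is ergodic.
\end{IEEEproof}

\medskip
If $\pi$ is a Gibbs state, then $U$ is an affine function of the
Hamiltonian and $D(\mu)$ is proportional to the excess free energy.
Condition~\eqref{eq:cooling} is a weak form of Newton's law of cooling.
It constrains only states of high energy, yet it yields~\eqref{eq:goal}
for states arbitrarily close to equilibrium. Detailed balance is not
required.

\subsection{A converse on a general state space}

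Kontoyiannis and Meyn~\cite[Thm.~1.3]{KM} showed that, under an $L^2$
spectral gap, every square integrable function is dominated by a
Lyapunov function. The analogous property for exponentially integrable
functions characterizes~\eqref{eq:goal}.

\medskip
\begin{theorem}\label{thm:general}
An ergodic Markov chain is geometrically ergodic in entropy if and only
if, for every exponentially integrable $h\ge0$, there is an
exponentially integrable $V\ge\max(h,1)$ satisfying~\eqref{eq:drift}. The
constants $\lambda$ and $b$ may depend on $h$.
\end{theorem}

\medskip
\begin{IEEEproof}
Let $\mathcal H=\{h\ge0:\pi(e^h)\le2\}$.

\emph{Sufficiency.} We first show that, for all large $n$,
\begin{equation}\label{eq:hump}
\log\pi(e^{nP^nh})\le n^3,\quad\forall h\in\mathcal H .
\end{equation}
For each $n\ge1$, let $h_n\in\mathcal H$ violate~\eqref{eq:hump} if such
a function exists, and let $h_n=0$ otherwise. The function
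$h=\log\sum_{n\ge1}2^{-n}e^{h_n}$ belongs to $\mathcal H$. Let $V\ge h$ be
the corresponding Lyapunov function. Then $h_n\le V+n$, so
\[
nP^nh_n\le n(1-\lambda)^nV+nb/\lambda+n^2 .
\]
Since $V$ is exponentially integrable and $n(1-\lambda)^n\to0$, the
function $h_n$ satisfies the inequality in~\eqref{eq:hump} for all large
$n$. By the choice of $h_n$, this proves~\eqref{eq:hump}.

Fix such an $n\ge2$ and a state $\mu$. The positive part $h$ of
$\log\frac{\ud(\mu P^n)}{\ud\pi}$ belongs to $\mathcal H$. By (P4),
\[
D(\mu P^n)\le\mu(P^nh)\le\tfrac1nD(\mu)+n^2,
\]
and Corollary~\ref{cor:defect} applies.

\emph{Necessity.} Choose $m$ with $D(\mu P^m)\le\frac14D(\mu)$ for all
$\mu$. For $h\in\mathcal H$, property (P4) gives
$\mu(4P^mh)\le D(\mu)+4\log2$. By (P5) and monotone convergence,
$\pi(e^{4P^mh})\le16$. Hence $(4P^mh-4\log2)_+\in\mathcal H$.

After scaling by a small constant, we may assume that the given function
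$h_0$ lies in $\mathcal H$. Define
\[
h_{j+1}=(4P^mh_j-4\log2)_+,\qquad W=\sum_{j\ge0}2^{-j}h_j .
\]
Then $W\ge h_0$, and $W/2\in\mathcal H$ by convexity. Since
$P^mh_j\le\frac14h_{j+1}+\log2$, we have $P^mW\le\frac12W+2\log2$.
Therefore
\[
V=1+\sum_{j=0}^{m-1}2^{j/m}P^jW
\]
satisfies~\eqref{eq:drift} with $1-\lambda=2^{-1/m}$. It is exponentially
integrable by the inequalities of Jensen and H\"older.
\end{IEEEproof}

\section{Examples}\label{sec:example}

In this section $C$ denotes a finite positive constant that may change
from line to line.

\subsection{Autoregressive and Langevin chains}

Consider the chain on $\mathbb R^d$ given by
\begin{equation}\label{eq:AR}
X_{n+1}=G(X_n)+\sigma B_n,
\end{equation}
where $\sigma>0$ and the $B_n$ are independent standard Gaussian
vectors. Assume only that $G$ is measurable and $|G(x)|\le r|x|+C$ with
$r<1$. This covers the Ornstein--Uhlenbeck chain, as well as discretized
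Langevin equations whose drift obeys the bound. In general the chain is
not reversible and $\pi$ is not explicit.

For some $r'<1$,
\begin{equation}\label{eq:ARbound}
|G(x)+\sigma B|^2\le r'|x|^2+C(1+|B|^2).
\end{equation}
Bounded sets are small, so $\pi$ exists and the chain is
ergodic~\cite{MT}. Let $V=1+\delta|x|^2$ with $\delta$ small. Then
$Pe^V\le e^{r'V+C}$ by~\eqref{eq:ARbound}, and
\[
D(p(x,\cdot)\|p(y,\cdot))=\frac{|G(x)-G(y)|^2}{2\sigma^2}\le C(V(x)+V(y)).
\]
By Remark~\ref{rem:kernel} with $\alpha=1$, Theorem~\ref{thm:main} and
Corollary~\ref{cor:gap} apply.

The case $\alpha<1$ is needed when~\eqref{eq:AR} serves as a Metropolis
proposal, as in the adjusted Langevin algorithm.

\medskip
\begin{proposition}
Let $\pi$ have density $e^{-U}$, with
$C^{-1}|x|^2-C\le U(x)\le C(1+|x|^2)$. Let $P$ be the
Metropolis--Hastings chain for $\pi$ with proposal~\eqref{eq:AR}, and let
$a(x)$ be the probability of accepting a move from $x$. Then $P$ is
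geometrically ergodic in entropy if and only if
$\alpha=\operatorname{ess\,inf}a>0$.
\end{proposition}

\medskip
\begin{IEEEproof}
Suppose $\alpha>0$. The chain is ergodic because the target and proposal
densities are positive. The function $V=1+|x|^2$ is exponentially
integrable. By~\eqref{eq:ARbound},
\[
PV\le(1-a)V+ar'V+C\le\big(1-\alpha(1-r')\big)V+C .
\]
Let $\nu_x$ be the law of the proposal conditioned on acceptance. Then
$p(x,\cdot)\ge\alpha\nu_x$, and $\nu_x$ is at most $\alpha^{-1}$ times the
Gaussian proposal law. Hence $D(\nu_x\|\pi)\le C+\nu_x(U)\le CV(x)$, and
Theorem~\ref{thm:main} applies.

Suppose $\alpha=0$. For a set $A\subset\{a<\delta\}$, we have
$\langle1_A,P^n1_A\rangle_\pi\ge(1-\delta)^n\pi(A)$. Letting $\delta$ and
$\pi(A)>0$ tend to zero shows that $\|P^n\|_{L^2_0(\pi)}=1$ for every
$n$. By the linearization used for Corollary~\ref{cor:gap}, this rules
out~\eqref{eq:goal}.
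\end{IEEEproof}

\subsection{Diffusion map}

Let $g$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^d$, and let
$Z=g*e^{-U}$. The diffusion map has transition density and invariant
density
\[
p(x,y)=\frac{g(x-y)e^{-U(y)}}{Z(x)},\qquad\pi(y)=\gamma\,e^{-U(y)}Z(y),
\]
where $\gamma$ normalizes $\pi$. Taghvaei and Mehta~\cite{TM} obtained its
spectral gap from the Lyapunov function $V=U$. The same function gives
decay of the entropy.

\medskip
\begin{proposition}
Suppose $U\ge1$ is twice continuously differentiable,
$\int e^{-U}<\infty$, $\|\nabla^2U\|_\infty\le M$, and
$\frac12|\nabla U|^2\ge\lambda_0U-C$ with $\lambda_0>0$. Then the diffusion
map is geometrically ergodic in entropy for every $\sigma>0$.
\end{proposition}

\medskip
\begin{IEEEproof}
The chain is ergodic because $p>0$. The drift computation is that
of~\cite{TM}. By Jensen's inequality, $PU\le\log Pe^U=-\log Z$. A
second-order Taylor bound for $U$ and a Gaussian integral give
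\[
-\log Z\le U-\frac{\sigma^2|\nabla U|^2}{2(1+M\sigma^2)}
+\frac d2\log(1+M\sigma^2).
\]
This proves~\eqref{eq:drift} with $V=U$. Next,
$\pi(e^U)=\gamma\int e^{-U}<\infty$. Finally,
\[
\log\frac{p(x,y)}{\pi(y)}=\log\frac{g(x-y)}{\gamma Z(x)Z(y)}\le C+U(x)+U(y).
\]
Integrating against $p(x,y)$ gives~\eqref{eq:minorC} with $\alpha=1$.
\end{IEEEproof}

\subsection{Phase-covariant channels and a laser model}

Let $|x\rangle$, $x=0,1,\dots$, be the photon number basis of a single
mode. Consider a channel $\mu P=\sum_jA_j\mu A_j^*$ whose Kraus operators
are weighted shifts:
\[
A_j|x\rangle=c_j(x)\,|x+k_j\rangle,\qquad\sum_j|c_j(x)|^2=1 .
\]
Here $k_j\in\mathbb Z$, and $c_j(x)=0$ if $x+k_j<0$. The diagonal of $\mu$
evolves according to the \emph{population chain}
$p(x,y)=\sum_{j:\,k_j=y-x}|c_j(x)|^2$. An invariant law $\pi$ of this
chain, viewed as a diagonal operator, is an invariant state of the
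channel.

\medskip
\begin{proposition}\label{prop:covariant}
Suppose the population chain is irreducible, $p(x,0)>0$ for all $x$, and
there is an invariant law with $\sum_x\pi(x)^\beta<\infty$ for some
$\beta<1$. Then the channel is geometrically ergodic in entropy if and
only if its population chain is.
\end{proposition}

\medskip
\begin{IEEEproof}
The population chain is ergodic, and~\eqref{eq:cooling} involves only the
diagonal of $\mu$. By Theorem~\ref{thm:gibbs}, it suffices to show that
the channel is ergodic.

Fix a state $\mu$ and $\ell\ge1$. Define
\begin{align*}
w_n(x)&=|\langle x|\mu P^n|x+\ell\rangle|,\\
d(x)&=1-\sum\nolimits_j|c_j(x)\,c_j(x+\ell)| .
\end{align*}
Since $p(x+\ell,0)>0$, some $j$ has $c_j(x+\ell)\ne0=c_j(x)$. Hence
$d(x)>0$ by the Cauchy--Schwarz inequality. The form of the Kraus
operators gives
\[
\sum_xw_{n+1}(x)\le\sum_x(1-d(x))\,w_n(x).
\]
Therefore $\sum_n\sum_xd(x)w_n(x)\le\sum_xw_0(x)\le1$, and $w_n(x)\to0$
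for every $x$. The diagonal converges to $\pi$, so $\mu P^n\to\pi$
entrywise. By~\eqref{eq:gentle}, the convergence holds in trace norm.
\end{IEEEproof}

\medskip
In a simple model of a laser, each photon survives a step with
probability $\eta\in(0,1)$, and a pump adds a Poisson number of photons
with mean $(1-\eta)\theta$, where $\theta>0$. The index $j$ records the
numbers lost and added, and $|c_j(x)|^2$ is the probability of that
outcome. The phases of $c_j(x)$ are arbitrary, which allows a Kerr
nonlinearity. The invariant law is Poisson with mean $\theta$, so
$U(x)=\log x!+O(1+x)$.

Let $Y$ be the number of survivors among $x\ge1$ photons, and let $Y'$ be
the number added. Then
\[
(Y+Y')!\le2^{Y+Y'}\,Y!\,Y'!,\qquad\log Y!\le\frac Yx\log x! .
\]
It follows that $PU\le\eta\log x!+O(1+x)\le\frac{1+\eta}2U+C$. By
Theorem~\ref{thm:gibbs} and Proposition~\ref{prop:covariant}, this
non-Gaussian channel satisfies~\eqref{eq:goal} for all quantum states.

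No power of it is hyperbounded, even on the diagonal. To see this, take
$f(x)=z^x$ with $z\ge1$. Then $P^nf(x)\ge(\eta^nz)^x$, so
\[
\log\frac{\|P^nf\|_{L^q(\pi)}}{\|f\|_{L^p(\pi)}}\ge
\frac{\theta((\eta^nz)^q-1)}q-\frac{\theta(z^p-1)}p .
\]
For $q>p$ the right side tends to infinity with $z$.

\section{Conclusion}\label{sec:conclusion}

For an ergodic Markov chain or quantum channel, a drift condition with
an exponential moment and an entropic minorization implies geometric
decay of the relative entropy (Theorem~\ref{thm:main}). The underlying
reason is that, given ergodicity, this decay is decided by the initial
states of large entropy (Corollary~\ref{cor:defect}), and those are the
states that a Lyapunov function controls. Drift conditions are also
necessary, in the forms given in Theorems~\ref{thm:gibbs}
and~\ref{thm:general}. The contraction is obtained after $N$ steps. A
strict contraction in one step, or a modified logarithmic Sobolev
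inequality, is not claimed. The constant and the exponent in
Theorem~\ref{thm:defect} have not been optimized.

\end{document}
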